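# Derivation of compact delay models for a nonlinear gas pipeline, and the semilinear hyperbolic systems that admit them

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report approximates the semilinear isothermal model of a gas pipeline, without linearising it, by loop-free networks of delays, stable first order filters and static maps. The inputs are the two incoming waves. Their amplitude is bounded, their bandwidth is not, and the errors are uniform in time. First, for subsonic flows whose Mach number stays away from zero, an explicit model with error $\varepsilon$ and $\varepsilon^{-o(1)}$ elementary blocks is built. Next, one-dimensional semilinear systems with distinct nonzero constant speeds and a Lipschitz $C^2$ source, started from rest, are considered. They admit arbitrarily accurate delay models, for every amplitude and finite horizon, if and only if no equation has a nonzero mixed derivative with respect to two of the other waves. Finally, the gas flow is allowed to reverse. With $n$ filters, any number of delays and amplitude $M\le1$, the least error lies between $cM^2n^{-3}-CM^3$ and $CM^2n^{-3}$.

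## 1 Introduction

Lopes dos Santos, Azevedo Perdicoúlis, Ramos, Jank and Martins de Carvalho [1] replace a high pressure pipeline by a few delays and first order factors, with a view to control design and leak detection. Their model comes from a linearisation, and they observe that it deteriorates away from the operating point. This report asks whether the nonlinear pipeline itself has models of this kind with a guaranteed error, how large they must be, and which other hyperbolic systems have them.

Exact delay representations are known for lossless lines with nonlinear terminations [2]. With distributed delays, they are known for classes of scalar equations [3] and of linear systems [4]. Delay-rational models are widely used for linear lossy lines [5], and rational approximations of linear PDEs have error bounds on finite frequency bands [6]. For nonlinear operators with fading memory, Boyd and Chua [7] give finite-dimensional approximations, but require a slew-rate limit on the inputs. Such a limit excludes sharp pressure fronts and is not available a priori inside a feedback loop. Here only the amplitude is bounded.

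We prove three results. All concern loop-free models and the supremum norm.

- **Theorem 1.** If the flow stays away from stagnation, accuracy $\varepsilon$ is attained for all time with $\exp\big(C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\big)$ elementary blocks.
- **Theorem 2.** Take distinct nonzero constant speeds and a Lipschitz $C^2$ source $F$ with $F(0)=0$. Models of any accuracy exist, for all amplitudes and finite horizons, exactly when $\partial_j\partial_kF_i\equiv0$ for all distinct $i,j,k$. Hammerstein–Wiener models then suffice.
- **Theorem 3.** If the flow may reverse and $M\le1$, then $n$ filters, with unrestricted delays and static maps, give error $O(M^2n^{-3})$. This order is optimal when $M\le cn^{-3}$. For fixed amplitude, the number of filters must grow at least like a power of $1/\varepsilon$.

Several ideas are borrowed. The contrast between two and three wave families is classical for singularities [8] and for oscillations [9, 10], and we use the description of a fast wave by its distribution of values [9]. Section 3 rests on the monotonicity familiar from two-velocity kinetic models [11]. Section 4 combines an iterated integral expansion with waveform relaxation. The partition in Section 6 is a time-dependent version of that of Birman and Solomyak [12].

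## 2 WAVE MODEL AND COMPACT MODELS

The pressure $p$ and mass flow $q$ in a pipe of length $L$, area $\mathcal A$, diameter $\mathcal D$ and friction factor $f_c$ obey

$$
\frac{\partial q}{\partial t}=-\mathcal A\frac{\partial p}{\partial\ell}-\frac{f_cc^2}{2\mathcal D\mathcal A}\frac{q|q|}{p},\qquad
\frac{\partial p}{\partial t}=-\frac{c^2}{\mathcal A}\frac{\partial q}{\partial\ell},\tag{1}
$$

where $c$ is the speed of sound. This is the model of [1], with $q|q|$ in place of $q^2$ so that the flow may reverse.

Measure time in units of $T_d=L/c$. Put $x=\ell/L$ and $v=cq/\mathcal A$, and fix a reference pressure $p_*$. For subsonic flow define

$$u_1=\log\frac{p+v}{p_*},\qquad u_2=\log\frac{p-v}{p_*}.$$

Appendix A turns (1) into

$$
(\partial_t+\partial_x)u_1=\varphi(u_2-u_1),\qquad(\partial_t-\partial_x)u_2=\varphi(u_1-u_2),\tag{2}
$$

$$\varphi(d)=\frac\theta2\,\frac{(e^d-1)|e^d-1|}{1+e^d},\qquad\theta=\frac{f_cL}{2\mathcal D}.$$

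The function $\varphi$ is increasing, and the Mach number is $v/p=\tanh\frac12(u_1-u_2)$.

System (2) is a case of

$$(\partial_t+\lambda_i\partial_x)u_i=F_i(u),\qquad0\le x\le1,\quad i=1,\dots,m,\tag{3}$$

where $m\ge2$ and the $\lambda_i$ are distinct nonzero constants. The input $f_i$ is the value of $u_i$ at the end where that wave enters, and the output $y_i$ is its value at the other end. The transit time is $T_i=1/|\lambda_i|$.

All signals and fields are Borel functions, defined for all real $t$. Vectors carry the maximum norm. We write $B_M$ for the set of inputs with $|f(t)|\le M$ for every $t$. From now on, $c$ and $C$ denote positive constants.

For $P=(x,t)$, let $\gamma_i(P)$ be the $i$-th characteristic from its entry point to $P$. Let $\tau_i(P)$ be its entry time, and let $I_ig(P)=\int_{\gamma_i(P)}g\,dt$. The *residual* of a field $\hat u$ for the input $f$ is

$$\rho_i=\hat u_i-f_i\circ\tau_i-I_iF_i(\hat u).$$

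A solution is a field with zero residual. We shall often use that $\tau_j$ is affine and nonconstant along $\gamma_i$ when $j\ne i$.

A **compact model** is a finite loop-free interconnection of delays $e^{-s\sigma}$, filters $1/(s+b)$ with $b>0$, and continuous static maps. Its **order** is the number of filters.

The model is **elementary** if every static map is a constant, a sum or product of two signals, or a saturation. Its **size** is then the total number of blocks. It is a **Hammerstein–Wiener** model if it consists of a static map, followed by a linear block of filters and delays, followed by a static map.

Substituting backwards from the output, every compact model takes the form

$$\hat y(t)=\Psi\big(f(t-\sigma_1),\xi(t-\sigma_1),\dots,f(t-\sigma_r),\xi(t-\sigma_r)\big).\tag{4}$$

Here $\Psi$ is continuous and $\xi$ is the vector of filter outputs. This vector is bounded and Lipschitz in $t$, uniformly over $f\in B_M$.

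## 3 Stability analysis of the wave model

**Lemma 1.** *Let $\psi$ be nondecreasing and $K$-Lipschitz, with $\psi(0)=0$. Consider (2), with $\psi$ in place of $\varphi$, on a pipe of length $h\le1$.*

*(i) Each $f\in B_M$ has a unique bounded solution $u$, and $|u|\le M$.*

*(ii) There are $C,\omega>0$, depending only on $K$, such that every bounded field $\hat u$ with residual $\rho$ satisfies*

$$|\hat u-u|(x,t)\le C\sup_{x',\ s\le t}e^{\omega(s-t)}|\rho(x',s)|.$$

*(iii) If $f_i$ changes by at most $E'$ and the other input by at most $E\ge E'$, then $y_i$ changes by at most $e^{-Kh}E'+(1-e^{-Kh})E$.*

**Proof:** Suppose $\dot X=\psi(w-X)$ and $\dot{\tilde X}=\psi(\tilde w-\tilde X)+g$ on $[0,s]$, with $s\le h$. Then $Z=\tilde X-X$ satisfies $\dot Z=a(\tilde w-w-Z)+g$ for a function $a$ with $0\le a\le K$. Hence, for some $\varpi\in[e^{-Kh},1]$,

$$|Z(s)|\le\varpi|Z(0)|+(1-\varpi)\sup|\tilde w-w|+\sup|g|.\tag{5}$$

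Given a field, solve each equation along its characteristics with the other component taken from that field. By (5), this map preserves the bound $M$ and contracts by the factor $1-e^{-Kh}$. This proves (i).

The field $\hat u-\rho$ has input $f$ and solves the equations with a forcing bounded by $2K|\rho|$. By (5), $Z=\hat u-\rho-u$ satisfies

$$|Z_i(P)|\le(1-e^{-K})\sup_{\gamma_i(P)}|Z|+2K\sup_{\gamma_i(P)}|\rho|.$$

Choose $\omega$ with $(1-e^{-K})e^\omega<1$ and take weighted suprema. This proves (ii).

In (iii), (5) first shows that the whole solution changes by at most $E$. A second application gives the claim. $\Box$

On $B_M$ only the values of $\varphi$ on $[-2M,2M]$ matter. Continuing it by constants outside this interval, we may apply Lemma 1 to the pipeline. The same convention is used for the function $\psi$ of Section 4.

For the general system (3) we take $F$ globally Lipschitz with $F(0)=0$, and inputs and solutions that vanish for $t\le0$. Picard iteration gives a unique solution, bounded for $t\le T$. For a bounded field $\hat u$ vanishing for $t\le0$, Gronwall's inequality gives

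$$\sup_{t\le T}|\hat u-u|\le C_T\sup_{t\le T}|\rho|.\tag{6}$$

**Lemma 2.** *Let $F$ be Lipschitz, and let $u,\tilde u$ be solutions of (3) that are bounded for $t\le T$ and coincide for $t\le0$. Put $J_i=\sum_{j\ne i}I_i|u_j-\tilde u_j|$. Then, for $0\le t\le T$,*

$$|u_i-\tilde u_i|\le C|f_i-\tilde f_i|\circ\tau_i+CJ_i,\qquad J_i(x,t)\le C_T\int_0^t|f-\tilde f|.$$

**Proof:** The first bound is Gronwall's inequality along $\gamma_i$. Insert it in the definition of $J_i$, and use $\tau_j$ as the integration variable in the input terms. The supremum $J(t)$ of all the $J_i$ up to time $t$ then satisfies

$$J(t)\le C\int_0^t|f-\tilde f|+C\int_0^tJ.$$

Gronwall's inequality gives the second bound. $\Box$

## 4 Approximated model for flow without reversal

**Theorem 1.** *Fix $\theta,M,\mu>0$. There is a constant $C$ with the following property. For every sufficiently small $\varepsilon$, with $\mathcal L=\log(1/\varepsilon)$, there is an elementary compact model of size at most*

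$$\exp\big(C\sqrt{\mathcal L\log\mathcal L}\big)$$

*such that $|\hat y(t)-y(t)|\le\varepsilon$ whenever $f\in B_M$ and the solution of (2) satisfies $|u_1-u_2|\ge\mu$ on $[0,1]\times[t-C\mathcal L,t]$. All the delays of the model have the same length.*

Put $\kappa=\mathcal L/\mu\ge1$ and

$$\psi(d)=\frac\theta2\,\frac{(e^d-1)^2}{1+e^d}\tanh\kappa d.$$

For real $d$ this equals $\varphi(d)|\tanh\kappa d|$, so $\psi$ is nondecreasing. On $[-2M,2M]$ we have $|\psi-\varphi|\le Ce^{-2\kappa|d|}$. Since $\varphi(d)=O(d^2)$, the Lipschitz constant of $\psi$ on that interval has a bound $K$ independent of $\kappa$.

We first model a short section of pipe.

**Lemma 3.** *There are an integer $N$ and an elementary model which reproduces the outputs of the $\psi$-system of length $h=1/N$ with error at most $\delta=C\varepsilon^2$, on all of $B_M$. Both $N$ and the size are at most $\exp(C\sqrt{\mathcal L\log\mathcal L})$, and all the delays equal $h$.*

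**Proof:** Rescale the section to unit length. With $\{i,j\}=\{1,2\}$, its equations become

$$u_i=f_i\circ\tau_i+hI_i\psi(u_j-u_i),\qquad\tau_1=t-x,\quad\tau_2=t-1+x.\tag{7}$$

*Step 1: a polynomial source.* The function $\psi$ is holomorphic and bounded, uniformly in $\kappa$, for $|\operatorname{Re}d|\le2M+2$ and $|\operatorname{Im}d|\le1/\kappa$.

A function holomorphic and bounded by $C$ in the Bernstein ellipse of parameter $\varrho$ has $k$-th Chebyshev coefficient at most $2C\varrho^{-k}$ [13, Theorem 8.1]. Apply this on $[-2M-1,2M+1]$ with $\varrho=1+c/\kappa$, and sum the tail on the ellipse of parameter $\sqrt\varrho$. We obtain a real polynomial $\Pi$ of degree $D\le C\mathcal L^2$ such that

$$|\Pi-\psi|\le\varepsilon^2,\qquad|\Pi|,|\psi|\le C_0$$

on the complex $r$-neighbourhood of $[-2M,2M]$, where $r=c/\mathcal L\le1$.

*Step 2: expansion in $h$.* Put $u_i^{(0)}=f_i\circ\tau_i$ and $h_0=r/(8C_0)$. Replace $\psi$ by $\Pi$ in (7), and let $h$ be complex with $|h|\le h_0$. By Cauchy's estimate, the right side is a contraction with ratio $1/2$ on the ball of radius $r/4$ about $u^{(0)}$.

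Its fixed point is therefore a power series $\sum h^ku^{(k)}$, with $|u^{(k)}|\le h_0^{-k}$ for $k\ge1$. For $0<h\le h_0$, the solution of (7) lies in the same ball, so it is within $2h\varepsilon^2$ of this fixed point. Choose

$$N=\big\lceil h_0^{-1}e^{\sqrt{\mathcal L\log\mathcal L}}\big\rceil,\qquad k_0=\big\lceil2\sqrt{\mathcal L/\log\mathcal L}\,\big\rceil.$$

Truncating the series at order $k_0$ then costs at most $2\varepsilon^2$. With $d^{(k)}=u_j^{(k)}-u_i^{(k)}$, the coefficients satisfy

$$u_i^{(k+1)}=I_i\sum_{l\ge0}\frac{\Pi^{(l)}(d^{(0)})}{l!}\sum_{\substack{k_1+\dots+k_l=k\\k_1,\dots,k_l\ge1}}d^{(k_1)}\cdots d^{(k_l)}.\tag{8}$$

To obtain stable filters, multiply the integrand in (8) by $e^{2\cdot3^k\beta x}$ when $i=1$, and by $e^{-2\cdot3^k\beta x}$ when $i=2$. As $\beta\downarrow0$, the modified coefficients converge to the original ones uniformly on $B_M$. Fix $\beta>0$ so small that the truncated sum changes by at most $\varepsilon^2$.

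*Step 3: realisation.* Call a field *separated* if it has the form $e^{bx}A(\tau_1)B(\tau_2)$, where $A$ and $B$ are outputs of elementary models driven by $f$. Products of separated fields are separated.

If $b>0$, let $\tilde B$ be the bounded solution of $2\tilde B'+b\tilde B=B$. Then

$$I_1\big[e^{bx}A(\tau_1)B(\tau_2)\big]=e^{bx}A(\tau_1)\tilde B(\tau_2)-A(\tau_1)\tilde B(\tau_1-1).\tag{9}$$

If $b<0$, let $\tilde A$ be the bounded solution of $2\tilde A'-b\tilde A=A$. Then

$$I_2\big[e^{bx}A(\tau_1)B(\tau_2)\big]=e^{bx}\tilde A(\tau_1)B(\tau_2)-e^b\tilde A(\tau_2-1)B(\tau_2).\tag{10}$$

To check these, differentiate along the characteristic and evaluate at its entry point. Each right side consists of two separated terms, and needs one new stable filter and one unit delay.

We claim that each modified $u_i^{(k)}$, $k\ge1$, is a sum of separated terms with $|b|\le3^k\beta$. The factor $\Pi^{(l)}(d^{(0)})$ is a sum of at most $(D+1)^2$ separated monomials with $b=0$. Since $\sum3^{k_a}\le3^k$, the induction hypothesis gives $|b|\le3^k\beta$ for the products in (8). After the exponential factor is inserted, $b$ has the sign required by (9) or (10), and $|b|\le3^{k+1}\beta$. This proves the claim.

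Let $s_k$ be the total number of terms in $u_1^{(k)}$ and $u_2^{(k)}$. Then

$$s_{k+1}\le4(D+1)^2\sum_l\ \sum_{k_1+\dots+k_l=k}s_{k_1}\cdots s_{k_l}.$$

Without its prefactor, this recursion counts plane rooted trees, and there are at most $4^k$ of these with $k$ vertices. Hence $s_k\le(16(D+1)^2)^k$. Each term needs $O(D)$ blocks per vertex.

Evaluating the truncated sum at $x=1$ and $x=0$ gives a model of size at most $(CD)^{2k_0+2}$. This is at most $\exp(C\sqrt{\mathcal L\log\mathcal L})$. $\Box$

**Proof of Theorem 1:** The true solution has bounded residual in the $\psi$-system, and this residual is $O(\varepsilon^2)$ during $[t-C\mathcal L+1,t]$. If $C$ is large, Lemma 1(ii) shows that the two systems have outputs within $\varepsilon/2$ at time $t$. It remains to model the $\psi$-system within $\varepsilon/2$ on all of $B_M$. Let $u$ now denote its solution.

Cut the pipe into $N$ sections, and keep estimates $v_{i,l}$ of the signals $u_i(lh,\cdot)$. Set $v_{1,0}=f_1$ and $v_{2,N}=f_2$, and start the other estimates at zero. All errors are then at most $E=M$.

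One *round* uses $2N$ copies of the section model, with outputs saturated at $\pm M$:

- For $l=1,\dots,N$, it computes a new $v_{1,l}$ from the new $v_{1,l-1}$ and the old $v_{2,l}$.
- It computes the new $v_{2,l}$ symmetrically, from right to left.

Suppose the old errors are at most $E$, where $E\ge2e^KN\delta$. By Lemma 1(iii) and induction on $l$, the new error in $v_{1,l}$ is at most

$$(1-e^{-Klh})E+l\delta\le\big(1-\tfrac12e^{-K}\big)E.$$

The same final bound holds for $v_{2,l}$. After $O(\mathcal L)$ rounds, all errors are therefore at most $2e^KN\delta\le\varepsilon/2$. The rounds are placed in cascade, so the model is loop-free and contains $O(N\mathcal L)$ section models. $\Box$

**Remark 1.** The small exponent $\beta$ can make the internal signals large. Theorem 1 bounds the number of blocks and makes no claim about numerical conditioning.

## 5 Characterisation of the systems with compact models

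We say that (3) is *approximable* by a class of models if, for all $M,T,\varepsilon>0$, some model in the class satisfies $|\hat y-y|\le\varepsilon$ on $[0,T]$ for every $f\in B_M$ that vanishes for $t\le0$.

**Theorem 2.** *In (3), let $F$ be globally Lipschitz and of class $C^2$, with $F(0)=0$. The following are equivalent.*

*(a) $\partial_j\partial_kF_i\equiv0$ whenever $i,j,k$ are pairwise distinct.*

*(b) The system is approximable by Hammerstein–Wiener models.*

*(c) The system is approximable by compact models.*

Clearly (b) implies (c). The two other implications are proved below.

### 5.1 Sufficiency of condition (a)

Condition (a) says that, for fixed $u_i$, the function $F_i$ is additive in the other variables. Thus

$$F_i(u)=\sum_{j\ne i}F_{ij}(u_i,u_j)\tag{11}$$

with Lipschitz $F_{ij}$. The pipeline also has this form. This subsection treats both cases together: a system (11) for $t\le T$, and the pipeline for all $t$. For the pipeline, the constants are uniform in $M\le1$.

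Let $u$ be the solution for $f\in B_M$. For $|\zeta|\le M$, define $U_i(P,\zeta)$ by

$$U_i=\zeta+I_i\sum_{j\ne i}F_{ij}(U_i,u_j).$$

Then $u_i(P)=U_i(P,f_i(\tau_i(P)))$. Although $u$ may be discontinuous, Appendix B shows that $U_i$ is bounded and Lipschitz in $(P,\zeta)$, uniformly in $f$.

Let $\mathcal H$ be the set of functions

$$H(\zeta)=F_{ij}\big(a,U_j(P,\zeta)\big),\qquad|\zeta|\le M,$$

where $f$, $P$ and $i\ne j$ are arbitrary, and $a$ ranges over the possible values of $U_i$. These functions are uniformly bounded and uniformly Lipschitz. The next lemma shows that it is enough to measure their short-time averages.

**Lemma 4.** *Let $0<h\le1$, and let $\Xi$ be a compact model with one input and several outputs. Suppose that*

$$\Big|\frac1h\int_{t-h}^t\big(H(g)-H(\tilde g)\big)ds\Big|\le d+\Lambda\,|\Xi g(t)-\Xi\tilde g(t)|\tag{12}$$

*for all $H\in\mathcal H$, all $t$, and all scalar signals $g,\tilde g$ bounded by $M$. Then $y_i(t)$ is within $C(d+h)$ of a fixed Lipschitz function of $f_i(t-T_i)$ and finitely many samples $\Xi f_j(t-lh)$, $l\ge0$. The constant $C$ is independent of $h,d,\Lambda$ and $\Xi$.*

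**Proof:** Fix $t$, taking $t=T$ in the finite horizon case. Let $\tilde f$ be a second input, with solution $\tilde u$ and output $\tilde y$. Feed $\tilde f$ to the maps $U_i$ that belong to $f$:

$$\hat u_i(P)=U_i\big(P,\tilde f_i(\tau_i(P))\big).$$

The residual of $\hat u$ for the input $\tilde f$ is

$$\rho_i=\sum_{j\ne i}I_i\big[F_{ij}(\hat u_i,u_j)-F_{ij}(\hat u_i,\hat u_j)\big].$$

Use $s=\tau_j$ as the integration variable in the $j$-th term. That term becomes a constant multiple of

$$\int\big[H_s(f_j(s))-H_s(\tilde f_j(s))\big]ds$$

over an interval of bounded length, where $H_s\in\mathcal H$ is Lipschitz in $s$.

Split this interval at the points $t-lh$. The two end pieces contribute $O(h)$. Freezing $H_s$ on each of the other pieces costs $O(h)$ in total, and (12) then applies to each of them. Consequently,

$$|\rho|\le C(d+h)+C\Lambda|Z[f]-Z[\tilde f]|\quad\text{during }[t-S,t].$$

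Here $Z[f]$ lists the values $f_i(t-T_i)$ and the samples $\Xi f_j(t-lh)$ with $0\le lh\le S+C$.

In the finite horizon case, take $S=T$ and use (6). For the pipeline, $\rho$ is bounded at all times, so take $e^{-\omega S}\le h$ and use Lemma 1(ii). In both cases this bounds $\hat u-\tilde u$ at time $t$. At the exit point we also have $|\hat u_i-u_i|\le C|f_i-\tilde f_i|(t-T_i)$. Hence, for some $\Lambda'$,

$$|y_i(t)-\tilde y_i(t)|\le C(d+h)+\Lambda'|Z[f]-Z[\tilde f]|.$$

Among the unfiltered values, only $f_i(t-T_i)$ needs to be kept in $Z$ for this estimate. Now apply McShane's formula:

$$\Psi_i(Z)=\inf_{\tilde f}\big(\tilde y_i(t)+\Lambda'|Z-Z[\tilde f]|\big).$$

This function is Lipschitz, and $y_i(t)-C(d+h)\le\Psi_i(Z[f])\le y_i(t)$. By time invariance, it also serves at the other times. $\Box$

**Proof that (a) implies (b):** Let $\chi_0,\dots,\chi_R$ be the hat functions of a uniform grid $\zeta_0,\dots,\zeta_R$ on $[-M,M]$. Introduce the filters

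$$h\dot\pi_a+\pi_a=\chi_a(g).\tag{13}$$

For $H\in\mathcal H$ we have

$$H(g)=\sum_aH(\zeta_a)(h\dot\pi_a+\pi_a)+O(1/R).$$

The $\pi_a$ are $1/h$-Lipschitz. The average of this sum over $[t-h,t]$ is therefore within $1/R$ of a linear combination of finitely many samples of the $\pi_a$, with coefficients bounded uniformly in $H$.

Take these samples as the outputs of $\Xi$. Then (12) holds with $d=C/R$. Lemma 4 gives a Hammerstein–Wiener model with error $C(1/R+h)$, which can be made arbitrarily small. $\Box$

The same argument covers the pipeline, with no restriction on the direction of flow.

**Corollary 1.** *For all $M,\varepsilon>0$, system (2) has a Hammerstein–Wiener model with error at most $\varepsilon$ for all $f\in B_M$ and all $t$.*

### 5.2 Necessity of condition (a)

**Proof that (c) implies (a):** Suppose $\partial_j\partial_kF_i\not\equiv0$, with $i,j,k$ distinct. We find an error that no compact model can avoid.

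*Step 1: a background solution.* Choose $P_0=(1/2,t_0)$ so that every $\tau_l(P_0)$ is positive. Let $\bar f_l$ be a triangular pulse of height $\zeta_l$ centred at $\tau_l(P_0)$, and let $\bar u$ be the solution.

Let the pulse widths tend to zero. By Lemma 2, applied with $\tilde u=0$, the other components tend to zero in $L^1$ along $\gamma_l(P_0)$. So $\bar u_l(P_0)$ tends to the image of $\zeta_l$ under a fixed-time flow of $\dot X=F_l(Xe_l)$, where $e_l$ is the $l$-th basis vector. This flow maps $\mathbb R$ onto $\mathbb R$. We can thus fix a continuous input $\bar f$ with $\partial_j\partial_kF_i(\bar u(P_0))\ne0$.

Let $\Gamma$ be a short segment of the $i$-th characteristic around $P_0$, on which this derivative stays away from zero and $\tau_j,\tau_k>0$. Let $t_1$ be the exit time of that characteristic. Put $T=t_1+1$ and $M=\sup|\bar f|+1$.

*Step 2: two resonant inputs.* Since the speeds are distinct, there are nonzero constants $c_j,c_k$ such that

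$$\Phi_+:=c_j\tau_j+c_k\tau_k=\tau_i+\text{const}.$$

Put also $\Phi_-=c_j\tau_j-c_k\tau_k$.

Consider any model (4). For $l=j,k$, choose a continuous function $\eta_l$ with values in $[0,1]$ such that:

- it is supported in $\tau_l(\Gamma)$;
- it equals one on at least three quarters of that interval;
- it vanishes near each of the points $t_1-\sigma_1,\dots,t_1-\sigma_r$.

Define $g^l(t)=e_l\,\eta_l(t)\cos(\nu c_lt)$.

By the implicit function theorem, the solution depends in a $C^2$ way on continuous inputs, in the supremum norm. Consider the four inputs

$$\bar f+\delta(s_1g^j+s_2g^k),\qquad s_1,s_2\in\{0,1\}.$$

The sum of their solutions with signs $(-1)^{s_1+s_2}$ equals

$$\delta^2w+o(\delta^2),\tag{14}$$

uniformly in $\nu,\eta_j,\eta_k$. Here $w$ solves the system linearised at $\bar u$, with zero input and source $F''(\bar u)(w^j,w^k)$, and $w^l$ is the linearised response to $g^l$.

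*Step 3: high frequency.* If $b$ is continuous and $\Phi$ is affine and nonconstant along $\gamma_l$, then $I_l(b\cos\nu\Phi)\to0$ uniformly as $\nu\to\infty$. Applying (6) to the linearised system, we get for $l=j,k$

$$w^l=e_l\,\alpha_l\cos(\nu c_l\tau_l)+o(1),\qquad\alpha_l=\eta_l(\tau_l)\exp\big(I_l\partial_lF_l(\bar u)\big).$$

The source for $w$ is therefore

$$\tfrac12\partial_j\partial_kF(\bar u)\,\alpha_j\alpha_k\,(\cos\nu\Phi_++\cos\nu\Phi_-)+o(1).$$

Each of the two phases is constant along at most one family of characteristics. By the same argument, it contributes only to that component of $w$, up to $o(1)$. For $\Phi_+$ this is the family $i$. For $\Phi_-$ it is not, since $\tau_j$ varies along $\gamma_i$. Thus

$$w_i=\alpha_i\cos\nu\Phi_++o(1),\qquad\alpha_i=I_i\big(\partial_iF_i(\bar u)\,\alpha_i+\tfrac12\partial_j\partial_kF_i(\bar u)\,\alpha_j\alpha_k\big).$$

Along the characteristic through $P_0$, the forcing in the last equation has one sign and is bounded away from zero on half of $\Gamma$. Hence $|\alpha_i|\ge c_0$ at the exit point, where $c_0>0$ does not depend on the model.

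*Step 4: comparison.* Fix $\delta\le1$, independently of the model, so that the remainder in (14) is at most $c_0\delta^2/4$. Choose $t',t''$ within $2\pi/\nu$ of $t_1$, at which $\cos\nu\Phi_+$ equals $1$ and $-1$ at the exit end. For large $\nu$, the signed sum of the four true outputs $y_i$ differs by at least $c_0\delta^2$ between $t'$ and $t''$.

Near the points $t_1-\sigma_1,\dots,t_1-\sigma_r$, all four inputs equal the continuous function $\bar f$. Moreover, $\xi$ is uniformly Lipschitz. By (4), each of the four model outputs differs by $o(1)$ between $t'$ and $t''$.

The error of the model is therefore at least $c_0\delta^2/8$. This completes the proof of Theorem 2. $\Box$

**Remark 2.** This argument uses only the form (4), with $\xi$ bounded and equicontinuous. So the obstruction remains if $\xi$ is produced by filters with arbitrary integrable impulse responses, or by a retarded differential equation with Lipschitz right-hand side and internal feedback.

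## 6 Approximated model for flow with reversal

For system (2), let $E_n(M)$ be the infimum of $\sup_{f\in B_M}\sup_t|\hat y(t)-y(t)|$ over all compact models of order at most $n$. The number of delays and the complexity of the static maps are not restricted.

**Theorem 3.** *There are $c,C>0$, depending only on $\theta$, such that for all $n\ge1$ and $0<M\le1$,*

$$cM^2n^{-3}-CM^3\le E_n(M)\le CM^2n^{-3}.$$

### 6.1 Upper bound

**Proof:** *Step 1: regularity of $\mathcal H$.* Call a family of functions *regular* if the functions are uniformly bounded and Lipschitz, and their derivatives have uniformly bounded variation. Regularity is preserved by products, exponentials and averages. It is also preserved by composition with a strictly monotone regular inner function.

The function $\varphi'$ is regular on $[-2,2]$, and

$$\partial_\zeta U_j=\exp\big(-I_j\varphi'(u_i-U_j)\big).$$

This derivative is positive and Lipschitz in $\zeta$, so $U_j$ is increasing and regular in $\zeta$. The same formula then shows that $\partial_\zeta U_j$ is regular. Hence so is $H'=\varphi'(U_j-a)\,\partial_\zeta U_j$, for $H\in\mathcal H$.

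Rescale $[-M,M]$ to $[0,1]$. In the new variable, $\operatorname{Var}H''\le CM^2$.

*Step 2: a moving partition.* Use the filters (13) with grid points $a/R$. They satisfy $\pi_a\ge0$ and $\sum\pi_a=1$. Put $\Delta_a=\{\zeta\in[0,1]:|\zeta-a/R|\le2/R\}$. The density

$$1+R\sum_a\pi_a\mathbf 1_{\Delta_a}$$

takes values in $[1,R+1]$ and has mass at most 5. Divide $[0,1]$ into $5R$ intervals of equal mass.

Every interval has length at most $1/R$. An interval that meets the support of $\chi_a$ therefore lies in $\Delta_a$, and so has length at most $1/(R(1+R\pi_a))$.

Let $z_b(\pi)$, $0\le b\le10R$, be the endpoints and midpoints of the intervals. Let $\ell_b(\zeta,\pi)$ be the associated continuous piecewise quadratic Lagrange basis. For fixed $R$, these functions are Lipschitz in all their arguments, by the bounds on the density.

On an interval $Q$, quadratic interpolation has error at most $C|Q|^2\operatorname{Var}_QH''$. Since $\sum\chi_a=1$, it follows that

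$$\Big|H(g)-\sum_bH(z_b(\pi))\,\ell_b(g,\pi)\Big|\le\frac C{R^2}\sum_a\frac{\chi_a(g)}{(1+R\pi_a)^2}\operatorname{Var}_{\Delta_a}H''.\tag{15}$$

By (13),

$$\frac1h\int_{t-h}^t\frac{\chi_a(g)\,ds}{(1+R\pi_a)^2}=\int_{t-h}^t\frac{\dot\pi_a\,ds}{(1+R\pi_a)^2}+\frac1h\int_{t-h}^t\frac{\pi_a\,ds}{(1+R\pi_a)^2}\le\frac2R.$$

Each point lies in at most five of the sets $\Delta_a$. The average of (15) over $[t-h,t]$ is therefore at most $CM^2R^{-3}$.

*Step 3: a second bank of filters.* Add the filters $\dot\xi_b+\xi_b=\ell_b(g,\pi)$. The average of the interpolant in (15) is

$$\frac1h\sum_b\int_{t-h}^tH(z_b(\pi))\,(d\xi_b+\xi_b\,ds).$$

For fixed $R$ and $h$, the signals $H(z_b(\pi))$ and $\xi_b$ are Lipschitz in time, uniformly in $H$ and $g$. A fine enough Riemann–Stieltjes sum therefore approximates this average within $M^2R^{-3}$. That sum is a Lipschitz function of finitely many samples of $\pi$ and $\xi$, uniformly in $H$.

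So (12) holds with $d=CM^2R^{-3}$. Take $h=M^2R^{-3}$. Lemma 4 gives a model with $22R+4$ filters and error $CM^2R^{-3}$, which settles the case $n\ge26$. For smaller $n$, the model $\hat y_i(t)=f_i(t-1)$ has error at most $CM^2$. $\Box$

### 6.2 Lower bound

**Proof:** Fix a model with $n$ filters. By Dirichlet's approximation theorem, we may let $\nu\to\infty$ in such a way that $\nu\sigma\to0$ modulo 1 for every delay $\sigma$ of the model.

For a positive continuous probability density $\varrho$ on $[-M,M]$, choose a continuous 1-periodic function $g$ with $g(0)=-M$ whose values have distribution $\varrho$. Put $f_2(t)=g(\nu t)$ and, at first, $f_1=0$.

Every signal in the model then equals $W(f_2(t))+o(1)$, uniformly in $t$, for some continuous function $W$. This follows by induction through the blocks:

- a static map acts on the functions $W$ by composition;
- a delay leaves $W$ unchanged;
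- the filter $1/(s+b)$ replaces $W$ by the constant $b^{-1}\int W\varrho$.

Let $W_1,\dots,W_n$ be the functions at the filter inputs for the uniform density $\varrho_0$. Suppose that

$$\int W_l\,(\varrho-\varrho_0)=0,\qquad l=1,\dots,n.\tag{16}$$

The same induction then shows that all the functions $W$ are the same for $\varrho$ as for $\varrho_0$.

Fix a smooth function $\vartheta$ supported in $(0,1)$, with $\vartheta(1/2)>0$ and $|\vartheta'''|\le1/2$. Put $\Delta=2M/(n+1)$ and

$$\varrho(z)=\frac1{2M}\Big(1+\sum_{a=0}^nx_a\,\vartheta'''\Big(\frac{z+M}\Delta-a\Big)\Big).$$

The $n$ homogeneous equations (16) have a solution with $\max|x_a|=1$. Choose $a$ with $|x_a|=1$, and put $\zeta=-M+(a+\frac12)\Delta$. The third derivative of $z|z|$ is four times the Dirac mass, so

$$\Big|\int(z-\zeta)|z-\zeta|\,(\varrho-\varrho_0)\,dz\Big|=\frac{16\,\vartheta(1/2)\,M^2}{(n+1)^3}.\tag{17}$$

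Now replace $f_1$ by a triangular pulse of height $\zeta$ and width $1/\nu$, centred at $t=-1$. By induction through the blocks, each signal changes by $o(1)$ outside a set of measure $o(1)$, and each filter output changes by $o(1)$ everywhere. Also, $f_2(-\sigma_l)\to-M$ for both densities. By (4), the values $\hat y_1(0)$ for the two densities differ by $o(1)$.

For the pipeline, $u_i=f_i\circ\tau_i+O(M^2)$ and $\varphi(d)=\frac\theta4d|d|+O(|d|^3)$. Integrating along the characteristic that enters at $t=-1$ gives

$$y_1(0)=\zeta+\frac\theta4\int(z-\zeta)|z-\zeta|\,\varrho(z)\,dz+O(M^3)+o(1).$$

By (17), the two true outputs differ by at least $cM^2n^{-3}-CM^3-o(1)$. The error of the model is at least half of this, up to $o(1)$. $\Box$

**Corollary 2.** *For fixed $0<M\le1$, the least order of a compact model with error $\varepsilon\le\varepsilon_0(M,\theta)$ on all of $B_M$ lies between $c_M\varepsilon^{-1/9}$ and $C\varepsilon^{-1/3}$. In particular, the hypothesis $|u_1-u_2|\ge\mu$ cannot be removed from Theorem 1.*

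**Proof:** The upper bound is part of Theorem 3. For the lower bound, use $E_n(M)\ge E_n(M')$ with $M'=\min(M,c/(2C))\,n^{-3}$. This gives $E_n(M)\ge c'_Mn^{-9}$. $\Box$

We do not determine the exact exponent at fixed amplitude.

## 7 Case study: mass flow inputs and networks

In [1], the inputs are the mass flows at the two ends and the outputs are the pressures there. Prescribing the scaled flows $v(0,t)$ and $v(1,t)$ amounts to the static feedback

$$e^{f_1}=e^{y_2}+\frac{2v(0,t)}{p_*},\qquad e^{f_2}=e^{y_1}-\frac{2v(1,t)}{p_*}.$$

The end pressures are $\frac12p_*(e^{f_1}+e^{y_2})$ and $\frac12p_*(e^{y_1}+e^{f_2})$.

Junctions with a common pressure and a prescribed offtake give relations of the same kind. After truncation outside the operating range, a finite network is therefore described by

$$f(t)=\mathcal J(t,y(t)).\tag{18}$$

Here $f$ and $y$ collect the waves of all the pipes. We assume that $\mathcal J$ is Borel, uniformly Lipschitz in $y$, and bounded by $M$.

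**Corollary 3.** *Let $(f,y)$ solve such a network for $t\le T$. Replace each pipe by a model of accuracy $\varepsilon$. One may use the model of Corollary 1, that of Section 6.1 if $M\le1$, or that of Theorem 1 if the true flow in the pipe satisfies $|u_1-u_2|\ge\mu$ for $t\le T$. Put $\hat f=f$ for $t\le0$, and close the loop by (18) for $t>0$. Then the model network has a unique solution, and*

$$|\hat f-f|+|\hat y-y|\le C_T\,\varepsilon\quad\text{on }[0,T],$$

*where $C_T$ is independent of $\varepsilon$ and of the bandwidth of the signals.*

**Proof:** In each of these models, the static maps are locally Lipschitz, and every path from an input to an output contains a delay or a filter. On a time step shorter than all the delays, the closed loop is thus an ordinary differential equation for the filter states. These states stay bounded because $|\hat f|\le M$. This gives existence and uniqueness.

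Let $\mathcal G$ be the exact input-output map of the pipes, with $\psi$ in place of $\varphi$ wherever Theorem 1 is used. The constructions give $|\hat y-\mathcal G\hat f|\le\varepsilon$ and $|y-\mathcal Gf|\le\varepsilon$.

Let $T_0$ be the shortest transit time, and put $Z(t)=\sup_{s\le t}|\hat f-f|(s)$. By Lemma 2, whose constants do not depend on $\kappa$,

$$Z(t)\le C\varepsilon+CZ(t-T_0)+C\int_0^tZ.$$

Gronwall's inequality on successive intervals of length $T_0$ gives $Z(T)\le C_T\varepsilon$. Lemma 2 then gives the bound on $\hat y-y$. $\Box$

The pipe studied in [1] has $L=35$ km, $\mathcal D=793$ mm and $f_c=0.0079$, so $\theta\approx174$. At its nominal point of 90 kg/s and 80 bar, with a sound speed of 300 m/s, we have $u_1-u_2\approx0.014$. While its flow stays away from zero, Corollary 3 gives a model from mass flows to pressures with $\varepsilon^{-o(1)}$ blocks on any fixed horizon. We have not evaluated the constants for this pipe.

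## Appendix A. Change of variables in the pipeline model

In the scaled variables, (1) reads

$$p_t+v_x=0,\qquad v_t+p_x=-\theta\,\frac{v|v|}p.$$

For $z=p+v$ and $w=p-v$ we obtain

$$(\partial_t+\partial_x)z=\frac\theta2\frac{(w-z)|w-z|}{z+w},\qquad(\partial_t-\partial_x)w=\frac\theta2\frac{(z-w)|z-w|}{z+w}.$$

Dividing by $z$ and by $w$, respectively, gives (2). With $r=e^d$,

$$\varphi'(d)=\frac\theta2\,\frac{r\,|r-1|\,(r+3)}{(1+r)^2}\ge0.$$

So $\varphi'$ is locally Lipschitz, and smooth up to $d=0$ from each side.

## Appendix B. Regularity of the maps $U_i$

**Lemma 5.** *In both settings of Section 5.1, $U_i$ is bounded and Lipschitz in $(P,\zeta)$, uniformly over the inputs.*

**Proof:** Boundedness, Lipschitz dependence on $\zeta$, and Lipschitz continuity along $\gamma_i$ follow from the defining differential equation. It remains to compare two neighbouring characteristics.

Let $\gamma(s)$, $0\le s\le s_0$, be an $i$-th characteristic, parametrised by the time elapsed since its entry. Put $\gamma^\sigma=\gamma+(0,\sigma)$. Let $X$ and $X^\sigma$ be the values of $U_i(\cdot,\zeta)$ along these two lines.

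For $j\ne i$, the points $\gamma^\sigma(s)$ and $\gamma(s+b_j\sigma)$ lie on one $j$-th characteristic, where $b_j=\lambda_j/(\lambda_j-\lambda_i)$. Since $F_j(u)$ is bounded,

$$u_j(\gamma^\sigma(s))=u_j(\gamma(s+b_j\sigma))+O(\sigma),$$

except for $s$ within $O(\sigma)$ of the ends of $[0,s_0]$. As $X$ is Lipschitz, a shift of the integration variable gives

$$\int_0^{s_0}F_{ij}(X,u_j\circ\gamma^\sigma)\,ds=\int_0^{s_0}F_{ij}(X,u_j\circ\gamma)\,ds+O(\sigma).$$

The form (11) allows a different shift for each $j$. Summing over $j$ yields

$$|X^\sigma-X|(s_0)\le C|\sigma|+C\int_0^{s_0}|X^\sigma-X|\,ds.$$

Gronwall's inequality gives $|X^\sigma-X|\le C|\sigma|$. $\Box$
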